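# A Short Derivation of Exact Message Passing for Loopy Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a nondegenerate Gaussian graphical model on $N$ scalar variables, with a given spanning tree whose omitted edges touch $L$ nodes. Plarre and Kumar showed that message passing can find all posterior means and variances in $O(NL^2)$ operations when $L\ge1$. We prove this, with a different algorithm, by completing a square and counting the branch points of a tree. In exact arithmetic the algorithm uses $O(N+L^3)$ operations. It takes $O(N+L^2)$ time steps on a network whose nodes work concurrently and can broadcast, which also gives their $O(NL)$ bound for the means when that bound is read as a count of time steps.

*Key words:* Gaussian graphical models, message passing, loopy graphs, Gaussian elimination, distributed inference

## 1 Introduction

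Inference in a Gaussian graphical model asks for the posterior mean and variance of every variable. On a tree, messages between neighbors deliver these in linear time; see [8]. On a graph with loops the same messages may fail to converge, and when they converge they give the right means but, in general, the wrong variances [15]. The embedded trees methods of [14,12] obtain exact answers from a sequence of problems on spanning trees.

In [9], Plarre and Kumar identify message passing on trees with Gaussian elimination and use this to treat arbitrary graphs. Let $T$ be a spanning tree, with maximum degree $\Delta$, of a graph on $N$ nodes, and let the $E\ge 1$ edges outside $T$ have $L$ distinct endpoints. Their main result is an exact, finite, distributed algorithm, with stated complexity $O(\Delta NL)$ for the means (quoted as $O(NL)$ steps in their introduction) and $O(NL^2)$ for means and variances. Its derivation follows the row operations in $N$ rooted trees through two families of vector messages.

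The simplest later treatment we know is the feedback message passing of Liu, Chandrasekaran, Anandkumar and Willsky [6]. There one deletes $k$ nodes that meet every cycle, runs tree message passing $k+1$ times, inverts a Schur complement, runs tree message passing again, and corrects the variances, at total cost $O(Nk^2)$. The proof combines block matrix inversion with the exactness of the tree algorithm.

We give a proof that uses neither of these two facts. Going up the tree, a node eliminates its variable if this involves only its parent and at most one other node. The nodes that decline are few, and they solve their own problem directly. Going down, each message is answered with the distribution of the variables in it. Means and variances come from the same step, and nothing has to be corrected afterwards. For every positive definite model and every spanning tree, we obtain the following in exact arithmetic.

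1. All posterior means and variances are computed in $O(N+L^3)$ operations.
2. The computation can be distributed, with $O(1)$ numbers sent over each edge of $T$ and $O(L)$ broadcasts of $O(L)$ numbers each. It then takes $O(N+L^2)$ time steps.
3. On a single processor, the means alone can be computed in $O(N+LE)$ operations.

Since $L\le N$, the first two bounds are $O(NL^2)$ and $O(NL)$. The bound for the means in [9] charges $O(L^2)$ for a dense elimination of order $L$, so it counts time steps or row operations. We recover it in both senses. As a count of scalar operations we obtain it when $E=O(\Delta N)$, and neither [9] nor this paper establishes it for all graphs; see Section 7.

The ingredients are classical. Collecting the terms that contain a variable and eliminating it is bucket elimination [3]. Removing tree nodes of degree one and two is tree contraction [7], which is applied to discrete loopy models in [1]. Closest to our argument is the partial Cholesky factorization of Spielman and Teng [11, Section 4], which they trace to Vaidya and others. They reduce a diagonally dominant system to order at most $2E-2$ by a degree count, and may finish it by conjugate gradients, as we do for item 3. Our downward formulas are those of Rauch, Tung and Striebel [10] and, in matrix form, of [13,4]. A version with messages along fill-in edges appears in [2]. What we add is a local rule that combines these ideas into a short proof of the result of [9], with a bound in terms of $L$ and with all elimination messages on the original tree.

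Section 2 fixes the notation and Section 3 treats the elimination of one variable. Section 4 recovers the relation to Gaussian elimination on trees, and is not used afterwards. Section 5 constructs the algorithm and proves it correct. Section 6 summarizes it, Section 7 counts its cost, and Section 8 concludes.

## 2 The setting

Let $x\sim\mathcal N(0,\Sigma^{-1})$ take values in $\mathbb R^N$, with $\Sigma>0$. We observe $y=Cx+v$, where $v\sim\mathcal N(0,R)$ is independent of $x$, and $C$ and $R>0$ are diagonal. With $V:=\Sigma+C^TR^{-1}C>0$ and $b:=C^TR^{-1}y$, Bayes' rule gives

$$p(x\mid y)\propto e^{-q(x)/2},\qquad q(x):=x^TVx-2b^Tx. \tag{1}$$

The graph $G$ joins $i\ne j$ when $V_{ij}\neq0$. We take $G$ connected, since components can be handled separately. We use the following conventions.

1. A spanning tree $T$ with root $r$ is given, and $\pi_i$ is the parent of $i$. The $E$ edges of $G$ outside $T$ are *extra*, and their $L$ endpoints are *special*. Thus $L/2\le E\le L^2/2$.
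2. Node $i$ knows its identity, its parent and children, $b_i$, and the nonzero entries of row $i$ of $V$. If the model is given by kernels, in any parametrization, these numbers are sums of coefficients of the kernels at $i$.
3. A *quadratic* is a polynomial of degree at most two, with its constant term ignored. A quadratic $h$ *describes* a set of variables if their joint posterior density is proportional to $e^{-h/2}$. All means and covariances below are posterior ones.
4. *Operations* are exact scalar arithmetic operations, totaled over all nodes. In one *time step* each node may perform one operation, or send, broadcast or read one number.

We share $q$ among the nodes by writing $q=\sum_i q_i$, with

$$q_i:=V_{ii}x_i^2-2b_ix_i+2V_{i\pi_i}x_ix_{\pi_i}+\sum_{j:\ (i,j)\text{ extra}}V_{ij}x_ix_j, \tag{2}$$

where the parent term is absent at the root. If $i$ is not special, $q_i$ contains only $x_i$ and $x_{\pi_i}$.

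## 3 Elimination of one variable

Suppose that a sum of quadratics $f+g$ describes a set of variables, and that one of them, $u$, does not occur in $g$. Let $z$ be the vector of the other variables in $f$. The coefficient $d$ of $u^2$ in $f$ is a diagonal entry of a positive definite precision matrix, so $d>0$. We can therefore complete the square:

$$f(u,z)=d\,(u-a_0-a^Tz)^2+m(z), \tag{3}$$

with $m$ a quadratic. Replacing $u$ by $w:=u-a_0-a^Tz$ is a change of variables with Jacobian one. It turns the density into a multiple of $e^{-dw^2/2}\,e^{-(m+g)/2}$.

Hence $m+g$ describes the remaining variables, and $w\sim\mathcal N(0,1/d)$ is independent of them. If $z$ has mean $\hat z$ and covariance $P$, it follows from $u=a_0+a^Tz+w$ that

$$\mathbb E\,u=a_0+a^T\hat z,\qquad \operatorname{Cov}(z,u)=Pa,\qquad \operatorname{Var}u=a^TPa+1/d. \tag{4}$$

When $z$ has at most two components, (3) and (4) cost $O(1)$ operations.

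## 4 Gaussian elimination for trees

In this section only, let $G=T$. Apply Gaussian elimination to $V\hat x=b$, taking children before parents. Clearing the entries of row $i$ that belong to its children $k$ changes only its diagonal entry and its right hand side, which become

$$d_i=V_{ii}-\sum_k \frac{V_{ik}^2}{d_k},\qquad \beta_i=b_i-\sum_k\frac{V_{ik}\beta_k}{d_k}. \tag{5}$$

The $d_i$ are pivots of a positive definite matrix, and so are positive.

Now take any parametrization $q=\sum_i\psi_i(x_i)+\sum_{(i,j)}\psi_{ij}(x_i,x_j)$ by quadratics on the nodes and edges. The standard message from $i$ to $j=\pi_i$ is

$$e^{-n_i(x_j)/2}\propto\int e^{-(\psi_i+\psi_{ij}+\sum_k n_k)/2}\,dx_i .$$

With $\varphi_i(x_j):=\psi_{ij}(0,x_j)$, we claim that

$$n_i=\varphi_i-(V_{ij}x_j-\beta_i)^2/d_i. \tag{6}$$

Comparing coefficients gives $\psi_i+\psi_{ij}+\sum_k\varphi_k=q_i+\varphi_i$. If (6) holds for the children, the quadratic in the integrand is therefore $d_ix_i^2+2(V_{ij}x_j-\beta_i)x_i+\varphi_i$, and completing the square gives (6) for $i$. At the root the same computation leaves $d_rx_r^2-2\beta_rx_r$, so the mean is $\beta_r/d_r$ and the variance is $1/d_r$.

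Thus message passing carries out the row operations (5). A message depends only on the part of the tree behind its directed edge, so the $2(N-1)$ messages perform the eliminations for all $N$ roots together.

## 5 Message passing for means and variances in loopy graphs

We return to arbitrary $G$. The algorithm has three stages: an upward pass, the solution of a small problem, and a downward pass.

### 5.1 Stage 1: Upward messages

Node $i$ initially holds $q_i$. Each $i\neq r$ will hand its parent a quadratic $m_i$. This message is either a function of $x_{\pi_i}$ alone, or it is *tagged* with the name of one node $s$ and is a function of $x_{\pi_i}$ and $x_s$. After hearing from all its children $k$, node $i$ holds

$$f_i:=q_i+\sum_k m_k .$$

Call $i$ *retained* if it is special, if it is the root, or if it has received at least two tagged messages. Node $i$ now acts as follows.

- **(R)** If $i\neq r$ is retained, it sends $m_i:=2V_{i\pi_i}x_ix_{\pi_i}$ with the tag $i$, and keeps $g_i:=f_i-m_i$. The root keeps $g_r:=f_r$.
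- **(E)** Otherwise $f_i$ contains only $x_i$, $x_{\pi_i}$ and, if a tag $s$ was received, $x_s$. The node eliminates $x_i$ by applying (3) to $f_i$ with $u=x_i$. It records $a_0,a,d$, sends $m_i:=m$ with the tag $s$ if there is one, and keeps no quadratic.

*At all times, the sum of the quadratics held by the nodes describes the variables not yet eliminated.*

To see this, let the nodes act one at a time, children before parents. The statement holds initially by (1), and rule (R) only moves a term. For rule (E) it follows from Section 3, provided that no node other than $i$ holds a quadratic containing $x_i$. Since tags and special nodes are retained, each $g_j$ contains only retained variables. A node $j\neq i$ that has not yet acted holds a quadratic in $x_j$, $x_{\pi_j}$ and retained variables, and $\pi_j\ne i$ because the children of $i$ have acted. So $x_i$ occurs only at $i$, as required.

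Let $M$ be the number of retained nodes. Each of them except the root issues one tag, which travels up to the next retained node and stops there. At least $M-L-1$ retained nodes are neither special nor the root, and each of these stops at least two tags. Hence $2(M-L-1)\le M-1$, that is,

$$M\le 2L+1. \tag{7}$$

### 5.2 Stage 2: Solution of the reduced problem

Let $x_K$ be the vector of retained variables. By Stage 1 it is described by

$$\sum_{i\text{ retained}}g_i=:x_K^TAx_K-2\gamma^Tx_K. \tag{8}$$

So $A>0$, and $x_K$ has covariance $A^{-1}$ and mean $A^{-1}\gamma$. A single processor just inverts this $M\times M$ matrix.

On a network we use Gauss–Jordan elimination with one row per node, as in [9]. No communication is needed if $M=1$. Otherwise there are three rounds of broadcasts.

1. The root sends a token on a depth first tour of $T$. Each retained node broadcasts $g_i$ when first visited, which also puts these nodes in order, with the root first. There are $O(M)$ terms in $g_i$, since each of its mixed terms contains $x_i$. From the broadcasts, retained node $i$ assembles its row of $[\,A\mid I\mid\gamma\,]$.
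2. After the token returns, each retained node in turn divides its row by its diagonal entry and broadcasts it. The others subtract multiples of it to clear that column. The pivots are ratios of leading principal minors of $A$, so they are positive. The result is $[\,I\mid A^{-1}\mid A^{-1}\gamma\,]$.
3. Each retained node broadcasts its final row.

Every retained node now knows the distribution of $x_K$.

### 5.3 Stage 3: Downward messages

*Each node answers each child's message with the joint mean and covariance of the one or two variables in that message.*

A retained node can do so at once, because those variables are retained. An eliminated node $i$ waits for its parent's answer, which is the mean and covariance of the vector $z$ in its own instance of (3). By (4) it obtains the mean and covariance of $(x_i,z)$. This vector includes every variable in the messages of its children, so it can answer them in turn.

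By induction from the root, every node obtains its exact posterior mean and variance. This completes the proof of correctness.

## 6 The complete algorithm

The program for node $i$ is given below. A single processor runs the first step at all nodes from the leaves up, solves (8), and runs the rest from the root down.

**Begin algorithm**

*Input:* $q_i$, the parent and children of $i$, and whether $i$ is special.

*Output:* The posterior mean and variance of $x_i$.

1. Wait for all children and form $f_i$. Apply (R) if $i$ is special, is the root, or has received two or more tags. Otherwise apply (E).
2. If retained, take part in Stage 2. Otherwise wait for the parent's answer and apply (4).
3. Answer each child, and output the mean and variance of $x_i$.

**End algorithm.**

## 7 Complexity of the algorithm

The messages of Stages 1 and 3 involve at most two variables. A node therefore spends $O(1)$ operations per incident edge of $G$ in Stage 1, and $O(1)$ per incident edge of $T$ in Stage 3. Stage 2 consists of one tour of $T$, $3M$ broadcasts of $O(M)$ numbers, and $M$ row operations of length $O(M)$ at each of $M$ nodes working concurrently. With (7) and $E\le L^2/2$, this gives Table 1.

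| Computation | Operations | Time steps |
|---|---|---|
| Stage 1 | $O(N+E)$ | $O(N+E)$ |
| Stage 2 | $O(M^3)$ | $O(N+M^2)$ |
| Stage 3 | $O(N)$ | $O(N)$ |
| Total | $O(N+L^3)$ | $O(N+L^2)$ |

*Table 1. Cost of computing all means and variances.*

This proves items 1 and 2 of the Introduction. If broadcasts must be relayed along $T$, with each edge carrying one number per step, each takes $O(N+L)$ steps by pipelining. The total time is then still $O(NL)$ for $L\geq1$.

For item 3, note that every nonzero off-diagonal entry of $A$ comes from an extra edge or from one of the $M-1$ tags. So $A$ has $O(M+E)$ nonzero entries. In exact arithmetic, the conjugate gradient method solves a positive definite system of order $M$ in at most $M$ iterations, each using one matrix-vector product and $O(M)$ further operations [5]. For $E\ge1$ it thus finds $A^{-1}\gamma$ in $O(M(M+E))=O(LE)$ operations. The first formula in (4) uses no covariances, so Stage 3 then yields all the means, for a total of $O(N+LE)$.

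We now compare this with the bound for the means in [9]. The subsystem there is solved by $L(L-1)$ updates of vectors of length $L$, and is entered in Table 1 of [9] as $O(L^2)$. That is correct as a count of time steps or of row operations. By either count our algorithm costs $O(N+L^2)$, variances included. In scalar operations the procedure of [9] costs $O(\Delta NL+L^3)$, which item 1 also meets. Item 3 gives $O(\Delta NL)$ scalar operations whenever $E=O(\Delta N)$, and so in particular whenever the term $L^3$ in [9] is $O(\Delta NL)$.

We do not claim that scalar bound for every graph. With $G$ complete and $T$ a path, it would mean solving dense positive definite systems in $O(N^2)$ operations, and we know of no method that does so.

**Example**

Let $G$ be the cycle $1,2,\dots,N$, and let $T$ be the path obtained by deleting the edge $(1,N)$, rooted at $1$. Node $N$ is retained and issues the only tag. Each node $i=N-1,\dots,2$ eliminates its variable and passes on a quadratic in $x_{i-1}$ and $x_N$. Stage 2 inverts a $2\times2$ matrix to find the distribution of $(x_1,x_N)$. Stage 3 then produces the distributions of $(x_2,x_N),\dots,(x_{N-1},x_N)$ in turn.

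## 8 Concluding remarks

The algorithm is exact and terminates for every graph and every parametrization of a positive definite model. Its correctness rests on the identity (3) and its cost on the count (7). No individual kernel or message needs to be positive definite, since every division is by a pivot of a true precision matrix. Once the rooted tree is fixed, no node needs the list of special nodes in advance, a requirement noted as a drawback in [9].

Our bounds are in terms of $L$. They do not replace the bound $O(Nk^2)$ of [6], because a set of $k$ nodes meeting every cycle can be much smaller than the set of special nodes. We have also not studied rounding errors.

## References

[1] U. A. Acar, A. T. Ihler, R. R. Mettu, Ö. Sümer, Adaptive inference on general graphical models, in: Uncertainty in Artificial Intelligence, 2008. arXiv:1206.3234.

[2] T. D. Barfoot, Fundamental linear algebra problem of Gaussian inference, arXiv:2010.08022, 2020.

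[3] R. Dechter, Bucket elimination: A unifying framework for probabilistic inference, in: M. I. Jordan (Ed.), Learning in Graphical Models, MIT Press, 1998, pp. 75–104.

[4] A. M. Erisman, W. F. Tinney, On computing certain elements of the inverse of a sparse matrix, Communications of the ACM 18 (1975) 177–179.

[5] M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, Journal of Research of the National Bureau of Standards 49 (1952) 409–436.

[6] Y. Liu, V. Chandrasekaran, A. Anandkumar, A. S. Willsky, Feedback message passing for inference in Gaussian graphical models, IEEE Transactions on Signal Processing 60 (2012) 4135–4150. arXiv:1105.1853.

[7] G. L. Miller, J. H. Reif, Parallel tree contraction and its application, in: 26th Symposium on Foundations of Computer Science, 1985, pp. 478–489.

[8] J. Pearl, Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann, 1988.

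[9] K. H. Plarre, P. R. Kumar, Extended message passing algorithm for inference in loopy Gaussian graphical models, Ad Hoc Networks 2 (2004) 153–169.

[10] H. E. Rauch, F. Tung, C. T. Striebel, Maximum likelihood estimates of linear dynamic systems, AIAA Journal 3 (1965) 1445–1450.

[11] D. A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM Journal on Matrix Analysis and Applications 35 (2014) 835–885. Section numbers refer to arXiv:cs/0607105.

[12] E. B. Sudderth, Embedded trees: Estimation of Gaussian processes on graphs with cycles, MS thesis, Massachusetts Institute of Technology, 2002.

[13] K. Takahashi, J. Fagan, M.-S. Chen, Formation of a sparse bus impedance matrix and its application to short circuit study, in: 8th PICA Conference, 1973.

[14] M. J. Wainwright, E. B. Sudderth, A. S. Willsky, Tree-based modeling and estimation of Gaussian processes on graphs with cycles, in: Advances in Neural Information Processing Systems 13, pp. 661–667.

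[15] Y. Weiss, W. T. Freeman, Correctness of belief propagation in Gaussian graphical models of arbitrary topology, Neural Computation 13 (2001) 2173–2200.
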